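# The Computational Complexity of Satisfiability in State Space Models under Parallel Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability for State Space Models (SSM) over fixed-width arithmetic is in PSPACE when the recurrence is evaluated from left to right. SSM are designed to be evaluated by parallel scans, however, and rounded arithmetic is not associative. We ask what this parallelism costs the verifier. First, *every* scan of depth $n^{o(1)}$ makes satisfiability EXPTIME-hard for diagonal SSM of constant bit-width. Second, for the standard Blelloch scan the problem is EXPSPACE-complete, even if all gates are the identity, and shortest accepted words can have triply exponential length. Third, if the scan follows an unknown tree, the problem is EXPTIME-complete when all layers share the tree and undecidable when each layer has its own.

## 1 Introduction

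State Space Models (SSM) such as S5 [17] and Mamba [11] update their hidden state by affine maps. Composition of such maps is associative, so a parallel scan computes all hidden states in logarithmic depth. After rounding, associativity is lost, and the same weights can define different functions under the scan and under the recurrence.

Alsmann and Lange [1] study the satisfiability problem, which asks whether an SSM accepts some word, as a baseline for verification. They show that it is undecidable over exact arithmetic. At constant bit-width it is in PSPACE, and PSPACE-complete for diagonal gates. Their upper bound applies to any number format, but it depends on evaluation from left to right, which makes the SSM a finite automaton.

In this paper we ask whether *any* fast parallel evaluation preserves this bound. None does, unless PSPACE = EXPTIME. Every shallow bracketing contains deeply nested subterms, and rounding errors allow an SSM to use this nesting as a stack. We then determine the exact complexity for the Blelloch scan, where the increase is unconditional, and for scans whose tree is not known to the verifier.

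**Related Work.** The closest work is [1]. Alsmann et al. [2] study the expressiveness of the same classes of SSM, and Nowak et al. [14] examine how the arithmetic affects the expressiveness of recurrent models. Yau et al. [20] run the Blelloch scan with non-associative operators and show that it can be replayed online with logarithmically many stored values. For feedforward networks, Park et al. [15] study expressiveness under arbitrary summation orders, and Szász et al. [19] build backdoors triggered by the order. The absorption gadget $(1+M)-M$ that we use appears in [19]. We know of no earlier complexity bounds for satisfiability under scans.

We use several classical ideas. Non-associative products [3] and automata over free groups [12] both capture the context-free languages. Our EXPSPACE algorithm resembles the emptiness test for automata on balanced trees [13]. Driving a space-bounded computation by a clock of which only residues are visible is a technique of Göller and Lohrey [10], lifted to EXPSPACE by Göller et al. [9].

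## 2 Preliminaries

**Notation.** We write $(s,t]=\{s+1,\dots,t\}$, and $\nu(t)$ for the exponent of $2$ in $t$. Trees are finite and ordered, and each inner node has two children. The tree $U\cdot V$ has left subtree $U$ and right subtree $V$. The perfect trees are the single leaf $P_0$ and $P_{k+1}=P_k\cdot P_k$.

**State Space Models.** We follow [1]. A layer $(\mathbf h_0,\mathit{gate},\mathit{inc},\phi)$ maps $\mathbf x_1\cdots\mathbf x_n$ to $\mathbf z_1\cdots\mathbf z_n$ by
$$\mathbf h_t=\mathit{gate}(\mathbf x_t)\,\mathbf h_{t-1}+\mathit{inc}(\mathbf x_t),\qquad \mathbf z_t=\phi(\mathbf h_t,\mathbf x_t).$$
An SSM $\mathcal S$ consists of an embedding of its alphabet $\Sigma$, a sequence of $L$ layers and an output map. The output map and the maps $\phi$ are ReLU feedforward networks (FNN). A nonempty word is accepted if the output at its last position is $1$.

In the class $\mathfrak S_{\rm ti}$ all gates are constant matrices. In $\mathfrak S_{\rm diag}$ they are diagonal and may depend on the input. Let $\mathfrak S=\mathfrak S_{\rm ti}\cup\mathfrak S_{\rm diag}$. All component maps can be evaluated in time polynomial in the description size $|\mathcal S|$. In our constructions $\mathit{inc}$ is linear, and $\mathit{gate}$ is linear or constantly the identity $I$.

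**Fixed-Width Arithmetic.** We fix a finite set $F\subset\mathbb Q$ and a monotone map $\mathrm{rd}\colon\mathbb R\to F$ which is the identity on $F$. Every sum and product is rounded. The order of summation inside an FNN node or a matrix product is arbitrary but fixed. With $M=\max F$ we assume:

- $F$ contains $0,\pm\frac14,\pm\frac12,\pm1,\pm2,\pm4$ and $-M$.
- The powers of two in $F$ are $2^{-f},\dots,2^{f'}$, where $\mathrm{rd}(2^{-f-1})=0$ and $M<2^{f'+1}$.

This covers the usual saturating binary fixed- and floating-point formats, with truncation or rounding to nearest even. Six bits suffice. IEEE formats with infinities are treated at the end of Section 5.

Let $g=2^{\min(f,f')}\ge4$. Then
$$\mathrm{rd}(M+1)=M,\qquad \mathrm{rd}(2^j)\le 2^j\ \text{ for all }j\in\mathbb Z,\qquad \mathrm{rd}(g^{2\eta})\le\tfrac12g^{2\eta}\ \text{ for some }\eta\in\{\pm1\}.\tag{1}$$
For the last claim take $\eta=-1$ if $f\le f'$, and otherwise use $M<2g\le g^2/2$. FNN evaluate Boolean circuits exactly, by means of $\mathit{relu}(1-x)$ and $\mathit{relu}(x+y-1)$.

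**Scans.** For pairs of a matrix and a vector define, in rounded arithmetic,
$$(A,\mathbf u)(\mathbf h)=A\mathbf h+\mathbf u,\qquad (A,\mathbf u)\bullet(A',\mathbf u')=(A'A,\;A'\mathbf u+\mathbf u').$$
Position $t$ of a layer contributes the pair $G_t=(\mathit{gate}(\mathbf x_t),\mathit{inc}(\mathbf x_t))$. The initial state is included by replacing the vector of $G_1$ with $G_1(\mathbf h_0)$.

A *scan* $\sigma$ provides a tree $T_{n,t}$ with $t$ leaves for all $t\le n$. On inputs of length $n$, the state $\mathbf h_t$ is the vector of $G_1\bullet\cdots\bullet G_t$, bracketed according to $T_{n,t}$. Bracketing from the left gives the *sequential* evaluation of [1]. A scan is *fast* if $T_{n,n}$ has height $n^{o(1)}$. Every family of prefix circuits of polylogarithmic depth gives a fast scan.

The *tree scan* along a tree $T$ with $n$ leaves first computes the product $G(v)$ below each node $v$. For a position $t$, let $v$ be the highest node whose last leaf is $t$, and let $(s,t]$ be its leaves. Then $\mathbf h_t$ is the vector of $G(v)$ if $s=0$, and $G(v)(\mathbf h_s)$ otherwise.

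The *Blelloch scan* Bl [4, 5] on length $n=2^{k_1}+\dots+2^{k_r}$, with $k_1>\dots>k_r$, is the tree scan along $(\cdots(P_{k_1}\cdot P_{k_2})\cdots)\cdot P_{k_r}$. For $t\ge2$ let $\pi(t)=t/2$ if $t$ is a power of two, and $\pi(t)=t-2^{\nu(t)}$ otherwise. Under Bl we have
$$\mathbf h_t=G(\mathbf h_{\pi(t)}),\quad\text{where $G$ is the product over $(\pi(t),t]$ along a perfect tree.}\tag{2}$$
We call $\pi(t),\pi^2(t),\dots,1$ the *ancestors* of $t$. Position $1$ has none.

**Satisfiability.** Given an SSM from a class $\mathfrak C$, the following problems ask whether it accepts some word.

- $\mathrm{ssmSAT}^\sigma[\mathfrak C]$: all layers use the fixed scan $\sigma$.
- $\mathrm{ssmSAT}^{\rm tree}[\mathfrak C]$: all layers use the tree scan along one tree, which is chosen together with the word.
- $\mathrm{ssmSAT}^{\rm trees}[\mathfrak C]$: a separate tree is chosen for each layer.

In the last two problems, a negative answer certifies safety however an implementation chooses its trees.

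**Tools from Complexity Theory.** We need the following results.

**Theorem 1** ([16]). *Given finitely many pairs $(u_i,v_i)$ of words over $\{0,1\}$, it is undecidable whether $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$ for some nonempty sequence of indices.*

**Theorem 2** ([6, 18]). *EXPTIME equals alternating polynomial space. Truth of prenex quantified Boolean formulas with a CNF matrix is PSPACE-complete under logspace reductions.*

**Theorem 3** ([7]). *The binary representation of a number $X<2^m$ can be computed in space $O(\log m)$ from its residues modulo the first $m$ primes.*

## 3 Overview

| Evaluation | time-invariant SSM | diagonal SSM |
|---|---|---|
| sequential [1] | in PSPACE | PSPACE-complete |
| any fixed fast scan | EXPTIME-hard† | EXPTIME-hard (Thm. 12) |
| Blelloch scan | EXPSPACE-complete (Cor. 17) | EXPSPACE-complete (Cor. 17) |
| one unknown tree | in EXPTIME (Thm. 9), hard† | EXPTIME-complete (Cor. 13) |
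| an unknown tree per layer | undecidable† | undecidable (Thm. 7) |

*Table 1. Satisfiability at constant bit-width. Bounds marked † are proved for IEEE formats only.*

In Section 4 we build a layer which certifies that a word is trivial in a free group. The test is sound under every bracketing and succeeds under a suitable one. Two such layers with independent trees give undecidability.

Section 5.1 describes tree scans by summaries of subtrees, which yields both upper bounds. In Section 5.2 we show that every fast scan contains every finite bracketing, so the free-group test is always available. For the Blelloch scan we use a different mechanism: rounded prefix sums reveal the heights of subtrees, and these heights serve as a clock of doubly exponential range.

Verifying against all trees at once is thus cheaper than verifying against Blelloch's tree alone, unless EXPTIME = EXPSPACE.

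## 4 Undecidability

All our reductions share their first and last layer. A *succinct automaton* $\mathcal A$ has states $\{0,1\}^K$, where $K\ge2$ is a power of two, and is given by Boolean circuits $\Delta$ and $\mathit{Fin}$. A run is a sequence $q_0=\mathbf 0,q_1,\dots,q_N$ with $N\ge1$ and $\Delta(q_{\tau-1},q_\tau)=1$ for all $\tau$. It is accepting if $\mathit{Fin}(q_N)=1$.

**Lemma 4.** *From $\mathcal A$ one can construct in polynomial time an alphabet, an embedding and a layer with gate $I$, such that the following holds for some set of legal words, independently of the scan.*

*(a) Each legal word of length $KN$ encodes a run $q_0,\dots,q_N$, and each run is so encoded. On a legal word $\mathbf h_t$ is Boolean and stores $t\bmod 2K$. If $t=K\tau$, it also stores $q_{\tau-1}$ and $q_\tau$.*

*(b) One nonnegative output coordinate is $0$ throughout every legal word, and at least $1$ somewhere in every other word.*

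*Proof.* Let $\Sigma=\mathbb Z_{2K}\times\{-1,0,1\}$. The hidden state is $(\mathbf p,\mathbf r)$, with both parts indexed by $\mathbb Z_{2K}$, and $\mathbf h_0=(\mathbf e_0,\mathbf 0)$. The letter $(i,\delta)$ adds $(\mathbf e_{i+1}-\mathbf e_i,\ \delta\mathbf e_i)$, where the $\mathbf e_i$ are the standard basis vectors.

Suppose all exact prefix sums are Boolean. Then $\mathbf p$ forces $i=t-1\bmod 2K$ at position $t$. Successive blocks of $K$ letters therefore rewrite the two halves of $\mathbf r$ alternately, and can write any content. Let $q_\tau$ be the half written by block $\tau$. Call a word *legal* if all exact prefix sums are Boolean and $\Delta(q_{\tau-1},q_\tau)=1$ for each complete block. The layer outputs
$$\sum_i\big(\mathit{relu}(-h_i)+\mathit{relu}(h_i-1)\big),$$
plus the result of a circuit which reports a violation of $\Delta$ at the end of a block.

If the exact prefix sums before position $t$ are Boolean, then every sum over an interval of $(0,t]$ has entries in $\{-2,\dots,2\}$. Hence $\mathbf h_t$ is computed exactly under every bracketing. This applies up to and including the first violation, which proves (a) and (b). ∎

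By (a), the FNN of this layer can also evaluate any circuit on $(q_{\tau-1},q_\tau)$ at position $K\tau$ and use the result to select nonnegative constants from $F$. At other positions it outputs default values. Later layers can pass values on through the second argument of $\phi$.

We express acceptance by *penalties*, which are nonnegative output coordinates declared to be *running* or *final*. The last layer has gate $I$, sums each running penalty over all positions, and outputs
$$\mathit{relu}\Big(1-\sum\text{accumulated running penalties}-\sum\text{current final penalties}\Big).$$
This is the output of the SSM. It is $1$ if all running penalties vanish everywhere and all final penalties vanish at the last position. If one of these values is at least $\frac12$, then monotonicity of rounding makes the output at most $\frac12$, under every scan.

We always use the running penalty of Lemma 4(b). We also use a final penalty which, on legal words, is $0$ if $t=K\tau$ and $\mathit{Fin}(q_\tau)=1$, and $1$ otherwise. Thus only encodings of accepting runs can be accepted.

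We now turn to the test that depends on the scan. Let $\Gamma$ be a fixed finite set, and consider words over the letters $\gamma,\gamma^{-1}$ for $\gamma\in\Gamma$ and a blank $\square$. A word is *trivial* if, ignoring blanks, it equals $1$ in the free group on $\Gamma$. Its weight in $\mathbb Z^\Gamma$ is the sum of the weights $\omega(\gamma^{\pm1})=\pm\mathbf e_\gamma$ and $\omega(\square)=\mathbf 0$. For a tree whose leaves spell the word, let $\omega(v)$ be the weight of the factor below $v$. The tree is *tight* if the root has weight $\mathbf 0$ and $\|\omega(v)\|_1\le1$ for all nodes $v$.

**Lemma 5.** *A nonempty word is trivial if and only if it has a tight tree.*

*Proof.* In a tight tree, the factor below $v$ reduces to the unique reduced word of length at most one with weight $\omega(v)$. This follows by induction. The step is immediate if a child has weight $\mathbf 0$. If both children have norm $1$, their sum has norm $0$ or $2$, hence $0$, and they reduce to inverse letters.

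Conversely, a nonempty trivial word has the form $\square u'$ or $\gamma u\gamma^{-1}u'$, where $\gamma$ is a non-blank letter and $u,u'$ are trivial. Take tight trees $U,U'$ for these and form $\square\cdot U'$ or $((\gamma\cdot U)\cdot\gamma^{-1})\cdot U'$, omitting empty parts. ∎

Tightness refers only to counts of letters, so commuting gates can check it.

**Lemma 6.** *Let $\gamma_1\cdots\gamma_n$ be a word. Consider the diagonal layer with one coordinate for each $\mathbf s\in\{\pm1\}^\Gamma$, having initial value $1$, increment $0$ and gate $g^{\langle\mathbf s,\omega(\gamma_t)\rangle}$. Suppose $\mathbf h_n$ is bracketed by $T$. If $T$ is tight, then all entries of $\mathbf h_n$ are $1$. Otherwise some entry is at most $\frac12$.*

*Proof.* Let $A_{\mathbf s}(v)$ be the rounded product of the gates below $v$. Entry $\mathbf s$ of $\mathbf h_n$ is the value of $A_{\mathbf s}$ at the root. If $T$ is tight, all exact products lie in $\{1/g,1,g\}\subseteq F$, so no rounding occurs and the result is $1$.

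In general, monotonicity and (1) give $0\le A_{\mathbf s}(v)\le g^{\langle\mathbf s,\omega(v)\rangle}$ by induction. The same argument shows that the stronger bound
$$A_{\mathbf s}(v)\le\tfrac12\,g^{\langle\mathbf s,\omega(v)\rangle}\tag{3}$$
passes from a node to its parent.

If the root has nonzero weight, choose $\mathbf s$ that makes its exponent negative. Suppose instead that the root has weight $\mathbf 0$ but $T$ is not tight. A lowest node $v$ with $\|\omega(v)\|_1>1$ has norm exactly $2$. Choose $\mathbf s$ with $\langle\mathbf s,\omega(v)\rangle=2\eta$. Then $A_{\mathbf s}(v)\le\mathrm{rd}(g^{2\eta})$, so (3) holds at $v$ and hence at the root. ∎

Suppose each state $q_\tau$ of an automaton specifies a letter, which we say is *emitted* in step $\tau$. The first layer supplies the gates for this letter at position $K\tau$, and those for $\square$ elsewhere. We call the layer of Lemma 6, with the final penalties $\mathit{relu}(1-h_{\mathbf s})$, the *group test*.

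**Theorem 7.** $\mathrm{ssmSAT}^{\rm trees}[\mathfrak S_{\rm diag}]$ *is undecidable, already for four layers.*

*Proof.* Given pairs $(u_i,v_i)$, construct an automaton that emits two words. It first chooses a nonempty sequence of indices, emitting $u_i$ to the first word and $v_i$ to the second, with blanks as padding. It then emits one arbitrary sequence of inverse letters to both words and accepts. Both words can be made trivial if and only if the instance has a solution.

Between the first and last layer, place one group test for each word. Their trees are chosen independently. By Lemmas 5 and 6, both tests can be passed if and only if both words are trivial. Theorem 1 completes the proof. ∎

## 5 Decidable Cases

Decidability returns when all layers use the same tree.

### 5.1 Upper Bounds

The upper bounds need no assumption on the rounding, and they also hold when the bit-width is given in unary.

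A *configuration* $c=(a,\mathbf h^1,\dots,\mathbf h^L)$ consists of a letter and one hidden state per layer. It determines the input of each layer, and hence the tuple $E(c)$ of their gate–increment pairs. It is *initial* if each $\mathbf h^\ell$ results from applying $E(c)^\ell$ to $\mathbf h_0^\ell$, and *accepting* if it produces output $1$. For a tuple $G$ of pairs, a triple $(c,G,c')$ *fits* if $G$ maps the hidden states of $c$ to those of $c'$, layer by layer. There are $2^{\mathrm{poly}(|\mathcal S|)}$ triples.

For sets $Z,Z'$ of triples, let
$$Z*Z'=\{(c,G\bullet G',c'') : (c,G,c')\in Z\text{ fits and }(c',G',c'')\in Z'\},$$
$$R(Z)=\{(c,c') : \text{some }(c,G,c')\in Z\text{ fits}\}.$$
The *summary* of a tree is defined by $Z(P_0)=\{(c,E(c'),c') : c,c'\text{ configurations}\}$ and $Z(U\cdot V)=Z(U)*Z(V)$.

**Lemma 8.** *Write $T=(\cdots((P_0\cdot U_1)\cdot U_2)\cdots)\cdot U_k$. Then $\mathcal S$ accepts some word under the tree scan along $T$ if and only if the relations $R(Z(U_1)),\dots,R(Z(U_k))$, applied in this order, lead from an initial to an accepting configuration.*

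*Proof.* Every position $t\ge2$ is the last leaf of exactly one node $v$ which is the root of some $U_i$ or a left child inside some $U_i$. Let $(s,t]$ be its leaves. The tree scan imposes the condition that $(c_s,G(v),c_t)$ fits, where $G(v)$ is the product of $E(c_{s+1}),\dots,E(c_t)$ along $v$.

Conversely, let $c_1,\dots,c_n$ satisfy these conditions, with $c_1$ initial. Then it is the computation on the word formed by its letters. This follows by induction on layers and then on positions, because $E(c)^\ell$ depends only on the letter and the layers below $\ell$.

Now let $U$ be a subtree of some $U_i$, with leaves $(s,t]$. The conditions for positions strictly between $s$ and $t$ involve only $c_s,\dots,c_t$. By induction on $U$, the set $Z(U)$ consists of the triples $(c_s,G(U),c_t)$ of the sequences satisfying them: the operation $*$ joins two sequences and checks the condition at their common position. The relation $R$ adds the condition at $t$. ∎

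**Theorem 9.** $\mathrm{ssmSAT}^{\rm tree}[\mathfrak S]$ *is in EXPTIME.*

*Proof.* The union $Z_\infty$ of all summaries is the least set that contains $Z(P_0)$ and satisfies $Z_\infty*Z_\infty\subseteq Z_\infty$. Fixpoint iteration computes it in exponential time. By Lemma 8 it remains to test reachability in the graph $R(Z_\infty)$, which has exponential size. ∎

**Theorem 10.** $\mathrm{ssmSAT}^{\rm Bl}[\mathfrak S]$ *is in EXPSPACE. A satisfiable SSM accepts a word whose length is at most triply exponential in a polynomial of $|\mathcal S|$.*

*Proof.* For $n=2^{k_1}+\dots+2^{k_r}$, the trees $U_i$ of Lemma 8 are $P_0,P_1,\dots,P_{k_1-1}$, followed by $P_{k_2},\dots,P_{k_r}$. Let $Z_0=Z(P_0)$, and let $C_0$ and $D_0$ be the sets of initial and accepting configurations. Define
$$Z_{k+1}=Z_k*Z_k,\qquad C_{k+1}=R(Z_k)(C_k),\qquad D_{k+1}=D_k\cup R(Z_k)^{-1}(D_k).$$
Then $C_k$ consists of the configurations possible at position $2^k$. The set $D_k$ consists of those that lead to acceptance through perfect trees of strictly decreasing heights below $k$. Hence a word with $2^k\le n<2^{k+1}$ is accepted if and only if $C_k\cap D_k\ne\emptyset$.

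The triple $(Z_k,C_k,D_k)$ occupies exponential space and determines its successor. It therefore repeats within doubly exponentially many steps, which can be counted in exponential space. This gives both claims. ∎

### 5.2 Lower Bounds

We begin with arbitrary fast scans. A tree $T$ *contains* $U$ if $U$ is obtained by selecting some leaves of $T$, deleting all nodes with no selected leaf below them, and contracting nodes with one child. The following bound is standard, cf. [8].

**Lemma 11.** *A tree of height at most $D$ with more than $(D+1)^k$ leaves contains every tree of height at most $k+1$.*

*Proof.* All these trees are contained in $P_{k+1}$. Let $\lambda(D,k)$ be the largest number of leaves in a tree of height at most $D$ that does not contain $P_{k+1}$. Then $\lambda(0,k)=\lambda(D,0)=1$. At most one subtree of the root of such a tree contains $P_k$, so $\lambda(D,k)\le\lambda(D-1,k)+\lambda(D-1,k-1)$. Induction gives $\lambda(D,k)\le(D+1)^k$. ∎

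A single reduction now works for all fast scans, even uncomputable ones.

**Theorem 12.** *For every $\mathcal L\in$ EXPTIME there is a polynomial-time map from instances $y$ to three-layer SSM $\mathcal S_y\in\mathfrak S_{\rm diag}$ with the following properties.*

- *If $y\notin\mathcal L$, then $\mathcal S_y$ accepts no word under any scan.*
- *If $y\in\mathcal L$, then under each fast scan $\mathcal S_y$ accepts some word.*

*In particular, $\mathrm{ssmSAT}^\sigma[\mathfrak S_{\rm diag}]$ is EXPTIME-hard for every fast scan $\sigma$.*

*Proof.* Take an alternating polynomial-space machine for $\mathcal L$ in which each non-halting configuration has two successors. Encode its configurations on $y$ by bit strings of one polynomial length. Let $\Gamma=\{0,1,\mathsf L,\mathsf R\}$. We call emitting $\gamma\in\Gamma$ a *push* and emitting $\gamma^{-1}$ a *pop*.

We construct a succinct automaton with two modes. It starts by proving the initial configuration.

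- *Proving $\kappa$.* If $\kappa$ accepts, return. If $\kappa$ rejects, there is no move. If $\kappa$ is existential, prove a chosen successor. If $\kappa$ is universal with successors $\kappa_1,\kappa_2$, push $\mathsf L$, push the bits of $\kappa_2$, and prove $\kappa_1$.
- *Returning.* Choose one of three actions: (i) stop and accept; (ii) pop $\mathsf R$ and return; (iii) guess $\kappa$, pop its bits in reverse order, pop $\mathsf L$, push $\mathsf R$, and prove $\kappa$.

All other steps emit $\square$. The automaton may also idle at any time, including before it starts and after it stops. The SSM $\mathcal S_y$ consists of the first layer, one group test and the last layer.

Ignore blanks, and call a word *well nested* if it can be erased by cancelling factors $\gamma\gamma^{-1}$ with $\gamma\in\Gamma$. Such a word is the behaviour of a real stack which starts and ends empty. With a real stack, the automaton performs a depth-first traversal of an accepting computation tree. So it has an accepting run with well-nested output if and only if $y\in\mathcal L$.

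We claim that every trivial output is well nested. In any output, a pop is directly followed by a push only in the factor $\mathsf L^{-1}\mathsf R$. Suppose a reduction to the empty word cancels some $\gamma^{-1}\gamma$ with $\gamma\in\Gamma$, and consider the first such step. The output then has a factor $\gamma^{-1}u\gamma$ with $u$ well nested. Since $u\gamma$ begins with a push, we have $\gamma=\mathsf L$ and $u$ begins with $\mathsf R$. The matching $\mathsf R^{-1}$ in $u$ is followed by a push, which is impossible.

If $\mathcal S_y$ accepts a word under some scan, this word encodes an accepting run. Its output is trivial by Lemmas 5 and 6, and thus well nested. Hence $y\in\mathcal L$.

Conversely, let $y\in\mathcal L$ and let the scan be fast. Choose an accepting run with trivial output $\gamma_1\cdots\gamma_m$, and a tight tree $U$ for this word. Selecting the leaves $K,2K,\dots,NK$ of $T_{NK,NK}$ gives a tree with $N$ leaves and height $N^{o(1)}$. For large $N$, Lemma 11 shows that it contains $U$, say on the leaves $K\tau_1<\dots<K\tau_m$.

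Let the automaton make its $i$-th move in step $\tau_i$ and idle in all other steps up to $N$. Every node of $T_{NK,NK}$ now has weight $\mathbf 0$ or the weight of a node of $U$. The tree is therefore tight, and the encoding of this run is accepted. ∎

Since Bl is a fast tree scan, Theorems 9 and 12 give the following.

**Corollary 13.** $\mathrm{ssmSAT}^{\rm tree}[\mathfrak S_{\rm diag}]$ *is EXPTIME-complete.*

For the Blelloch scan we obtain a stronger bound using only prefix sums. Suppose the states of a succinct automaton contain several *channels*, each consisting of a mark bit and an answer bit. A run is *truthful* if, in every channel and every step $\tau\ge1$, the answer is $1$ exactly when $\tau$ is unmarked and some ancestor of $\tau$ is marked.

**Lemma 14.** *From such an automaton one can construct in polynomial time a three-layer SSM with all gates $I$ which, under Bl, accepts exactly the encodings of truthful accepting runs.*

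*Proof.* The middle layer has one coordinate per channel. Fix a channel and a legal word, and let $\chi(t)$ be the mark bit of $q_{\lfloor t/K\rfloor}$. Then $\chi(t)=0$ for $t<K$. The coordinate has initial value $1$ and increment $M(\chi(t)-\chi(t-1))$. This increment is linear in two bits supplied by the first layer.

Sums of increments over intervals telescope to $-M$, $0$ or $M$, so they are computed exactly. Thus $h_1=1$, and (2) gives
$$h_t=\mathrm{rd}\Big(h_{\pi(t)}+M\big(\chi(t)-\chi(\pi(t))\big)\Big).$$
Since $\mathrm{rd}(1+M)=M$, induction on $t$ yields
$$h_t=\begin{cases}M&\text{if }\chi(t)=1,\\ 0&\text{if }\chi(t)=0\text{ and }\chi(s)=1\text{ for some ancestor $s$ of }t,\\ 1&\text{otherwise.}\end{cases}$$
The ancestors of $K\tau$ are the positions $K\rho$ for ancestors $\rho$ of $\tau$, together with the powers of two below $K$. Hence $\mathit{relu}(1-h_{K\tau})$ is the truthful answer in step $\tau$. We add a running penalty which is $1$ if this value differs from the answer bit of $q_\tau$, and $0$ otherwise. ∎

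We will use the channels to generate the words
$$w_H=a^0\#\,a^1\#\,a^2\#\cdots a^{H-1}\#.$$
The next lemma adapts the technique of [9, 10] to these words.

**Lemma 15.** *Let $\mathcal L\in$ EXPSPACE. From an instance $y$ one can construct in polynomial time a deterministic finite automaton $\mathcal D$, given by circuits, such that $y\in\mathcal L$ if and only if $\mathcal D$ accepts $w_H$ for some $H\ge1$.*

*Proof.* Pad $y$ to exponential length and apply the logspace reduction of Theorem 2. This gives a formula
$$Q_{m-1}\xi_{m-1}\cdots Q_0\xi_0\ \psi$$
of size $2^{\mathrm{poly}(|y|)}$ which is true exactly if $y\in\mathcal L$. Each of its symbols is computable in polynomial space. View it as a perfect tree whose leaf $X\in\{0,\dots,2^m-1\}$ carries the value $\psi(X)$, where $\xi_j$ is bit $j$ of $X$. Call the value $1$ *decisive* for $\exists$, and $0$ decisive for $\forall$.

We evaluate the tree in stages $X=0,1,2,\dots$ by a polynomial-space machine. The machine cannot store $X$, but may ask an oracle for $X\bmod p$. By Theorem 3 it can then compute any bit of $X$, and hence $\psi(X)$. Between stages it keeps either nothing, as at the start, or a pair $(j,v)$ with $j\le m$ and $v\in\{0,1\}$. Stage $X$ proceeds as follows.

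1. If nothing is kept, set $(j,v)=(0,\psi(X))$.
2. Repeat the following while $j<m$ and bits $0,\dots,j-1$ of $X$ are all $1$. If bit $j$ is $0$ and $v$ is not decisive for $Q_j$, discard the pair and end the stage. Otherwise increase $j$ by one.
3. If $j=m$, stop with verdict $v$.

Two invariants hold after step 1. First, $v$ is the value of the node at height $j$ above leaf $X$. Second, whenever $X$ lies in the right subtree of a node of height greater than $j$, the left child of that node is not decisive. Increasing $j$ preserves them, because we move up from a decisive left child or from a right child whose sibling is not decisive.

If the pair is discarded, then $X+1$ is the first leaf of the right sibling of a non-decisive node. If the pair is kept, then $X$ and $X+1$ lie below the same node of height $j$. In both cases the invariants hold in the next stage. The correct verdict is reached by stage $2^m-1$ at the latest.

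Each stage halts and uses polynomial space, so we may pad every stage to exactly $B=2^{\mathrm{poly}(|y|)}$ steps. The automaton $\mathcal D$ stores the configuration of the machine and a step counter modulo $B$. It performs one step for each factor $a^i\#$, and this step belongs to stage $X=\lfloor i/B\rfloor$. If the step queries the modulus $p$, then $\mathcal D$ counts the letters $a$ modulo $pB$ and uses
$$X\bmod p=\big\lfloor(i\bmod pB)/B\big\rfloor .$$
On reaching a verdict it enters an accepting or rejecting sink. Its states have polynomially many bits, and its transitions are computable in polynomial time. ∎

**Theorem 16.** $\mathrm{ssmSAT}^{\rm Bl}[\mathfrak S_{\rm ti}\cap\mathfrak S_{\rm diag}]$ *is EXPSPACE-hard, already for three layers with all gates $I$.*

*Proof.* By Lemmas 14 and 15, it suffices to build a succinct automaton whose truthful runs feed the words $w_H$ to $\mathcal D$.

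Let $\rho^+=\rho+2^{\nu(\rho)}$. If $\rho$ is not a power of two, it is an ancestor of exactly those $\tau$ with $\rho<\tau<\rho^+$. A power of two is an ancestor of all later steps.

A *timer* uses two channels in alternation. It is *started* in step $\rho$ by marking this single step on its next channel. It *rings* in the first later step in which that channel answers $0$, and it can then be restarted at once on the other channel. As long as it is never started at a power of two, earlier marks on a channel have expired when the channel is reused. So in a truthful run, a timer started at $\rho$ rings at $\rho^+$.

The automaton has three timers.

- It starts the *outer* timer once, in a nondeterministically chosen step $\rho$. It rejects if this timer rings at $\rho+1$.
- It starts the *middle* timer at $\rho+1$ and restarts it whenever it rings.
- It starts the *inner* timer one step after each start of the middle timer, and restarts it whenever it rings. Both actions are omitted in steps in which the middle timer rings.

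It feeds $a$ to $\mathcal D$ when the inner timer rings and $\#$ when the middle timer rings, in this order if both do. When the outer timer rings it stops, and it accepts if $\mathcal D$ does.

Consider a truthful run. If $\rho$ is a power of two, the outer timer never rings. If $\rho$ is any other odd number, the automaton rejects. Otherwise let $H=\nu(\rho)\ge1$. No step in $[\rho,\rho^+)$ is then a power of two.

Put $\rho_i=\rho+2^i$. For $i<H$ we have $\nu(\rho_i)=i$, so the middle timer runs from $\rho_i$ to $\rho_{i+1}$. During this period the inner timer rings exactly $i$ times, namely at $\rho_i+2,\rho_i+4,\dots,\rho_i+2^i$. The outer timer rings at $\rho_H=\rho^+$, and by then $\mathcal D$ has read exactly $w_H$. Every $H\ge1$ is obtained by choosing $\rho=3\cdot2^H$. ∎

**Corollary 17.** *The following hold for each of $\mathfrak S_{\rm ti}$ and $\mathfrak S_{\rm diag}$.*

*(a) $\mathrm{ssmSAT}^{\rm Bl}$ is EXPSPACE-complete. Hardness holds for SSM that accept no word sequentially and no word in exact arithmetic.*

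*(b) Deciding whether an SSM accepts the same words sequentially and under Bl is EXPSPACE-complete.*

*(c) There are SSM of size $\mathrm{poly}(k)$ which are satisfiable under Bl but accept no word shorter than $2^{2^{2^k}}$.*

*Proof.* Completeness in (a) follows from Theorems 10 and 16. Under sequential evaluation, the computation in Lemma 14 applies with $\pi(t)=t-1$. After a mark, every unmarked step must then answer $1$, so the outer timer never rings. In exact arithmetic $h_t=1+M\chi(t)$, so all answers must be $0$ and the automaton rejects at $\rho+1$.

This also gives hardness in (b), since EXPSPACE is closed under complement. For membership, add the sequential hidden states to the configurations of Section 5.1, and check their update in the initial configurations and in $Z(P_0)$. Call a configuration accepting if the two verdicts differ, and use the algorithm of Theorem 10.

For (c), let the machine in Lemma 15 accept in the first stage in which the lowest $m=2^k$ bits of $X$ are all $1$. Then $\mathcal D$ accepts $w_H$ for all large $H$, but only if $H\ge2^m$. A run producing $w_H$ has more than $2^H$ steps. ∎

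**IEEE Formats.** All results also hold for IEEE 754 binary formats with rounding to nearest, provided that $\mathit{relu}$ propagates NaN. The upper bounds use only finiteness. In the lower bounds, let $M$ be the largest finite number, so that still $\mathrm{rd}(M+1)=M$. The intended computations never overflow. Each estimate on penalties that forces rejection either remains true over the extended reals or produces NaN, which also forces rejection.

Only Lemma 6 needs replacing. Give coordinate $\mathbf s$ the gate $1$, the initial value $0$ and the increment $M\langle\mathbf s,\omega(\gamma_t)\rangle$. If all nodes have norm at most $1$, the computation is exact. The result is then $\mathbf 0$ for a tight tree and has entries $\pm M$ otherwise. If some node has larger norm, a lowest such node overflows in some coordinate, which stays non-finite up to the root. The final penalties $\mathit{relu}(h_{\mathbf s})$ and $\mathit{relu}(-h_{\mathbf s})$ therefore give a group test with gate $I$. This also proves the entries marked † in Table 1.

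## 6 Outlook

The order of evaluation is part of the specification of a quantised SSM. A model can be safe both in exact arithmetic and under the rounded recurrence, yet unsafe under the Blelloch scan. Even among such doubly safe models, detecting this is EXPSPACE-complete. Theorem 9 offers a sound alternative in exponential time, namely verifying against all shared trees at once. Theorem 7 shows that sharing the tree between layers is essential for this.

Our results concern unbounded input length. Implementations that scan chunks of a fixed size and pass the state sequentially between chunks remain finite-state. They have linear depth, so Theorem 12 does not apply to them. We do not know whether Theorem 12 holds for time-invariant SSM over saturating formats, or for gates restricted to $[0,1]$. It also remains open whether some fixed fast scan has its satisfiability problem in EXPTIME, or whether the EXPSPACE bound of the Blelloch scan is the best possible.
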